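# An exponential lower bound for the sparse DFP update with positive definite matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita's matrix completion quasi-Newton (MCQN) method follows each quasi-Newton update by a maximum-determinant completion. Its original superlinear convergence theorem concerns the DFP update. We show that this version can need exponentially many iterations on a strongly convex quadratic. Let the Hessian have eigenvalues in $[1/\kappa,1]$, and let the initial matrix be the identity. For all sufficiently large $n$ and $\kappa$, we construct a problem in $n$ variables, with a bordered diagonal Hessian, on which more than $(c\kappa)^{n-2}$ iterations are needed to halve the objective error. This holds for unit steps and for any fixed fraction $\omega\in(0,1)$ of the exact line search step, and $c>0$ depends only on the step rule. For the same step rules and every chordal pattern, $O(\kappa^n\ln^2\kappa)$ iterations suffice. If BFGS replaces DFP, then $O(n\ln\kappa)$ iterations suffice.

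**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Worst-case complexity

**Mathematics Subject Classification** 90C53 · 90C06 · 90C60

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^TAx, \tag{1}$$

where $A$ is symmetric positive definite and vanishes outside a pattern $F\subseteq\{1,\dots,n\}^2$. The pattern is symmetric, contains the diagonal, and has a chordal graph.

The MCQN method of Yamashita [10] generates

$$x_{k+1}=x_k-t_kH_k\nabla f(x_k),\qquad H_{k+1}=\Pi(H^{QN}). \tag{2}$$

Here $H^{QN}$ is a classical update of $H_k$, and $\Pi(X)$ is the positive definite matrix of largest determinant that agrees with $X$ on $F$. With $s_k=x_{k+1}-x_k$ and $y_k=As_k$, the DFP update is

$$H^{QN}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{3}$$

We call (2)–(3) MCQN-DFP, and define MCQN-BFGS in the same way. Writing $\alpha_k$ for the exact line search step, we treat two step rules:

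- **(S1)** $t_k=1$, as in the algorithm stated and analyzed in [10];
- **(S2)** $t_k=\omega\alpha_k$, with a fixed $\omega\in(0,1)$.

Yamashita proved local superlinear convergence of MCQN-DFP, and observed that it performed worse than MCQN-BFGS in his experiments. Dai and Yamashita extended the local result to Broyden's convex family [3] and studied global convergence in two variables [2]. These results do not determine the number of iterations needed when $n$ is large. We study that number under the normalization

$$\kappa^{-1}I\preceq A\preceq I,\qquad H_0=I. \tag{4}$$

Without the completion, the answer is well understood. The dense DFP and BFGS updates preserve the bounds $\kappa^{-1}A^{-1}\preceq H_k\preceq A^{-1}$ [4]. With unit steps they therefore give $f(x_k)\le(1-1/\kappa)^{2k}f(x_0)$ in every dimension [8, Theorem 3.1]. Powell's two-variable examples [7] show that DFP can take a number of steps proportional to the size of one excessive eigenvalue of its initial Hessian approximation. Recently, Liu et al. [6] showed that dense DFP with Wolfe steps can fail on a uniformly convex function. Their objective is not quadratic, and the variation of its Hessian drives the failure.

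We show that the completion alone makes the worst case exponential, even though the Hessian is constant. Let $N(n,\kappa)$ be the largest number of iterations that MCQN-DFP needs to reach $f(x_k)\le f(x_0)/2$, over all chordal patterns and all data satisfying (4). For either step rule and all sufficiently large $n$ and $\kappa$, we prove

$$(c\kappa)^{n-2}<N(n,\kappa)\le C\kappa^n\ln^2\kappa, \tag{5}$$

where $c,C>0$ depend only on the rule. The lower bound uses a bordered diagonal pattern, for which an iteration costs $O(n)$ operations [10, Sect. 3]. Under (S1), the steps of the example also satisfy the strong Wolfe conditions used in the experiments of [10]. For MCQN-BFGS, the corresponding number of iterations is $O(n\ln\kappa)$.

The example has two stages. In the first, the completion raises $n-3$ equal eigenvalues of $A^{1/2}H_kA^{1/2}$ from order $1/\kappa$ to order one. The determinant grows comparatively little, so another eigenvalue becomes exponentially small. In the second stage, the search direction turns towards the border variables, and DFP corrects that eigenvalue very slowly. This slow correction is Powell's mechanism [7]. The new points are that the method creates the small eigenvalue from its own steps, and that later completions do not remove it.

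Section 2 reduces the method to three dimensions, and Sect. 3 estimates one iteration of the reduced method. The lower bound is proved in Sect. 4 and the upper bounds in Sect. 5. Section 6 lists the cases that remain open.

Throughout, $\|\cdot\|$ is the Euclidean norm, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\mathcal S(F)$ is the space of symmetric matrices vanishing outside $F$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants. These constants, those in $O(\cdot)$, and the constants $c,C$ depend **only on the step rule**. A subscript $+$ denotes the next iterate. Arithmetic is exact.

## 2 Positive definite matrix completion for a bordered diagonal pattern

For positive definite $X$, the matrix $\Pi(X)$ is the unique positive definite matrix satisfying

$$\Pi(X)_{ij}=X_{ij}\quad((i,j)\in F),\qquad \Pi(X)^{-1}\in\mathcal S(F); \tag{6}$$

see [5]. It depends continuously on $X$ by the explicit formula [10, Eq. (7)].

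In Sects. 2–4, let $m=n-2$ and

$$F=F_n:=\{(i,j)\mid i=j\ \text{ or }\ \min(i,j)\le2\}.$$

Its graph is chordal, with maximal cliques $\{1,2,i\}$, $i\ge3$. The first lemma allows us to take the identity as the Hessian.

**Lemma 1** *Let $H_0$ be positive definite with $H_0^{-1}\in\mathcal S(F_n)$. A linear change of variables maps every run of MCQN-DFP on $\frac12\|x\|^2$ with initial matrix $H_0$ to a run on (1) with initial matrix $I$. The matrix $A$ belongs to $\mathcal S(F_n)$ and has the same eigenvalues as $H_0$. The objective values, $t_k$ and $\alpha_k$ are unchanged.*

*Proof* Eliminating the diagonal block gives

$$H_0^{-1}=T^TT,\qquad T=\begin{pmatrix}T_{11}&0\\T_{21}&T_{22}\end{pmatrix},$$

where $T_{11}$ is $2\times2$ and $T_{22}$ is diagonal. The entries of $TXT^T$ on $F_n$ depend only on those of $X$ on $F_n$. Also, $Y\mapsto T^{-T}YT^{-1}$ preserves $\mathcal S(F_n)$. Hence (6) gives $\Pi(TXT^T)=T\Pi(X)T^T$.

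The step and the update (3) also commute with the substitution $x\mapsto Tx$, $H\mapsto THT^T$. The new initial matrix is $I$. The new Hessian is $A=T^{-T}T^{-1}$, which is similar to $H_0$. □

Until the proof of Theorem 1, the objective is $\frac12\|x\|^2$. Let $e_1,e_2$ be the first two coordinate vectors, and put

$$\ell=m^{-1/2}(0,0,1,\dots,1)^T,\qquad W=\operatorname{span}\{e_1,e_2,\ell\}.$$

A *state* is a pair $(x,M)$, where $0\ne x\in W$ and $M$ is a positive definite operator on $W$. It represents the point $x$ and the matrix

$$H=M\oplus dI\ \text{ on }W\oplus W^\perp,\qquad d=(\ell^TM^{-1}\ell)^{-1}.$$

The trailing $m\times m$ block of $H^{-1}$ is $I/d$, so $H^{-1}\in\mathcal S(F_n)$. Define

$$\sigma=\|Mx\|,\qquad u=-\frac{Mx}{\sigma},\qquad \alpha=u^TM^{-1}u=-\frac{x^Tu}{\sigma},\qquad q=u^TMu. \tag{7}$$

Thus $\alpha$ is the exact line search step. With $P=I-uu^T$, the DFP update $M'$ of $M$ satisfies the standard identities

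$$M'=M-\frac{Muu^TM}{q}+uu^T,\qquad (M')^{-1}=PM^{-1}P+uu^T,\qquad \det M'=\frac{\det M}{q}. \tag{8}$$

**Lemma 2** *Let $d'=(\ell^T(M')^{-1}\ell)^{-1}$ and $\delta=(1-1/m)(d'-d)$. One iteration with step length $t$ gives $x_+=x+t\sigma u$ and $H_+=M_+\oplus d_+I$, where*

$$M_+=M'-\delta\ell\ell^T,\qquad d_+=(\ell^TM_+^{-1}\ell)^{-1}=d+\frac{d'-d}{m},\qquad \frac{\det M_+}{\det M'}=\frac{d_+}{d'}. \tag{9}$$

*Proof* We have $H^{QN}=M'\oplus dI$. In the basis $(e_1,e_2,\ell)$, the number $d'$ is the Schur complement of the leading $2\times2$ block of $M'$. Subtracting $\delta\ell\ell^T$ changes it to $d'-\delta=d+(d'-d)/m>0$. Thus $M_+$ is positive definite and the last two formulas in (9) hold.

Let $Q$ be the orthogonal projector onto $W^\perp$. Then

$$(M_+\oplus d_+I)-H^{QN}=-\delta\ell\ell^T+(d_+-d)Q.$$

The first two rows of this matrix vanish. Its remaining diagonal entries equal $-\delta/m+(d_+-d)(1-1/m)=0$. The conclusion follows from (6). □

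## 3 Behavior of one iteration

For a state, put

$$\eta=\sqrt d,\qquad z=\ell^Tx,\qquad Z=z/\sigma.$$

If $x,u,\ell$ are linearly independent, there is a unique orthonormal basis $(u,v,p)$ of $W$ such that

$$x=\gamma v-\alpha\sigma u,\qquad \ell=-au+\tau v+wp,\qquad \gamma>0,\quad w>0.$$

These equations define $\gamma,a,\tau,w$, and $a^2+\tau^2+w^2=1$. We also put

$$b=p^TMu,\qquad h=p^TMp.$$

We next fix a compact interval $J\subset(1,\infty)$ of permitted values of $\alpha$. Under (S1), let $J=[4/3,4]$. Under (S2), consider

$$\Phi(\alpha)=1+\frac{\alpha-1}{(1-\omega)^2\alpha^2}.$$

This map has the fixed point $\bar\alpha=1/(1-\omega)$, and $\Phi'(\bar\alpha)=1-2\omega\in(-1,1)$. Let $J\subset(1,\infty)$ be a compact interval centered at $\bar\alpha$, of positive length, on which $|\Phi'|<1$.

For either rule and $\alpha\in J$, the numbers

$$t,\qquad \alpha-1,\qquad \beta:=\alpha-t,\qquad \nu:=(\alpha-1)/\beta$$

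are all $\asymp1$. Let $\varepsilon>0$ be sufficiently small, depending only on the rule, and assume that $m\ge\varepsilon^{-4}$. No implied constant in the estimates below depends on $\varepsilon$.

**Definition 1** A state is *regular* if

1. $\alpha\in J$;
2. $x,u,\ell$ are linearly independent, $M\preceq I$, and $3/4\le\|x\|^2\le5/4$;
3. $a>0$, $0<z\le\varepsilon$, and $\eta\le\varepsilon^3$;
4. $1-q\le da+\sigma z$ and $|b|\le\varepsilon daw$;
5. $1-h\le\varepsilon^2$.

**Lemma 3** *A regular state satisfies*

$$Z=\frac{\sqrt{\alpha-1}}{\eta}(1+O(\varepsilon)),\qquad \sigma\asymp\eta z,\qquad \gamma\asymp1,\qquad \tau\asymp z,\qquad \det M\asymp\sigma^2.$$

*Proof* Put $\bar v=\gamma v/(\alpha\sigma)=x/(\alpha\sigma)+u$. Then

$$Mx=-\sigma u,\qquad M\bar v=Mu-u/\alpha. \tag{10}$$

Consequently, the Gram matrix of $(x,\bar v,p)$ in the inner product defined by $M$ is $(\alpha\sigma^2)\oplus G$, where

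$$G=\begin{pmatrix}q-1/\alpha&b\\b&h\end{pmatrix}
=\begin{pmatrix}1-1/\alpha&0\\0&1\end{pmatrix}+O(\varepsilon).$$

Here we used regularity and $\sigma\le\|x\|$. The Euclidean inner products of $\ell$ with $x,\bar v,p$ are $z$, $Z/\alpha-a$ and $w$. Hence

$$\frac1d=\frac{Z^2}{\alpha}+
\begin{pmatrix}Z/\alpha-a\\w\end{pmatrix}^TG^{-1}\begin{pmatrix}Z/\alpha-a\\w\end{pmatrix}
=(1+O(\varepsilon))\left(\frac{Z^2}{\alpha-1}+O(Z+1)\right).$$

Since $1/d\ge\varepsilon^{-6}$ and $Z>0$, the first two assertions follow. The next two follow from $\gamma^2=\|x\|^2-\alpha^2\sigma^2$ and $z=\gamma\tau+\alpha\sigma a$. Finally, $(x,\bar v,p)$ spans a parallelepiped of volume $\gamma$, so $\gamma^2\det M=\alpha\sigma^2\det G$. □

In particular, $\sigma=O(\varepsilon^4)$, $\sigma\le z$ and $\sigma^2=O(\varepsilon^2d)$. The error terms in the next lemma retain their factors $a$, $w$ and $\sigma z$. This will allow us to sum them over exponentially many iterations.

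**Lemma 4** *Let $(x,M)$ be regular. Then $x_+,u_+,\ell$ are linearly independent, $M_+\preceq I$, and the new state satisfies condition 4 of Definition 1. Moreover,*

$$z_+=z-t\sigma a\ge z/2,\qquad \sigma_+\asymp\sigma,\qquad 0\le\|x\|^2-\|x_+\|^2=O(\sigma^2), \tag{11}$$

$$\eta_+-\eta\asymp da/m, \tag{12}$$

$$a_+=a\bigl(1-2\nu dw^2+O(\varepsilon d)\bigr)+\zeta,\qquad 0<\zeta=O(\sigma z), \tag{13}$$

$$w_+=w\bigl(1+2\nu da^2+O(\varepsilon da)\bigr), \tag{14}$$

$$\alpha_+=1+\frac{\alpha-1}{\beta^2}\bigl(1-2\eta a\sqrt{\alpha-1}\bigr)+O(\varepsilon\eta a+\sigma z), \tag{15}$$

$$1-h_+\le1-h+C\eta daw^2, \tag{16}$$

$$\ln\bigl(d_+^{m-1}\det M_+\bigr)\le\ln\bigl(d^{m-1}\det M\bigr)+C(d+\sigma z). \tag{17}$$

*Proof* **Step 1: the completion.** We have $P\ell=\ell+au$ and $M^{-1}u=-x/\sigma$. Thus (8) gives

$$1/d'=1/d-2aZ+a^2(\alpha+1).$$

By Lemma 3,

$$\rho:=d'/d-1=2\eta a\sqrt{\alpha-1}\,(1+O(\varepsilon)).$$

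Since $d_+=d(1+\rho/m)$, this proves (12). Also $\delta=(1-1/m)d\rho\asymp\eta da$, so (8) and (9) give $M_+\preceq M'\preceq I$. The increase of the logarithm in (17) equals

$$-\ln q+m\ln(1+\rho/m)-\ln(1+\rho)\le-\ln q+\rho^2/2.$$

Together with condition 4, this proves (17).

**Step 2: the new direction.** The new point is $x_+=\gamma v-\beta\sigma u$, and $\|x\|^2-\|x_+\|^2=t(2\alpha-t)\sigma^2$. The first and third assertions of (11) follow.

By (10), $Mu/q=u+\lambda v+(b/q)p$, where

$$\lambda=\frac{\sigma}{\gamma}\left(\alpha-\frac1q\right)\asymp\sigma.$$

By (8), $M'x_+=\sigma(Mu/q-u-\beta u)$. Put $\Gamma=\delta(Z-ta)$ and $\chi=\Gamma w-b/q$. Then (9) gives the exact formula

$$\frac{\sigma_+}{\sigma}u_+=(\beta-\Gamma a)u+(\Gamma\tau-\lambda)v+\chi p. \tag{18}$$

Step 1, Lemma 3 and the bound on $b$ give

$$\Gamma=2(\alpha-1)da\,(1+O(\varepsilon)),\qquad \chi=2(\alpha-1)daw\,(1+O(\varepsilon)).$$

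Taking norms in (18), we obtain

$$\sigma_+/\sigma=(\beta-\Gamma a)\bigl(1+O(\sigma^2+d^2a^2)\bigr), \tag{19}$$

which completes (11).

The inner product of (18) with $-\ell$ gives

$$a_+=\frac{\sigma}{\sigma_+}\bigl[(\beta-\Gamma a)a-\chi w-\Gamma\tau^2+\lambda\tau\bigr].$$

This is (13), with $\zeta=\lambda\tau\sigma/\sigma_+$. The inner product of (18) with $-x_+/\sigma$, together with $\gamma\tau/\sigma=Z-\alpha a$, gives

$$\alpha_+\sigma_+^2/\sigma^2=\beta^2+\alpha-1/q-\Gamma(Z-ta).$$

Here $\Gamma(Z-ta)=2\eta a(\alpha-1)^{3/2}(1+O(\varepsilon))$. Now (15) follows from (19), condition 4 and $da\le\varepsilon\eta a$.

**Step 3: the new normal.** The unit vector

$$\tilde u=(\gamma u+\beta\sigma v)/\|x_+\|=u+O(\sigma)$$

is orthogonal to $x_+$ and $p$. Its inner product with (18) is $\tilde\beta=\beta+O(\varepsilon)>0$, so $x_+$ and $u_+$ are independent. Put

$$\vartheta=\arctan(\chi/\tilde\beta)=2\nu daw(1+O(\varepsilon)).$$

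The unit vector $p\cos\vartheta-\tilde u\sin\vartheta$ is orthogonal to $x_+$ and $u_+$. Its inner product with $\ell$ is

$$w\cos\vartheta+(a+O(\sigma))\sin\vartheta=w\bigl(1+2\nu da^2+O(\varepsilon da)\bigr)>0.$$

Thus $x_+,u_+,\ell$ are independent, this vector is $p_+$, and (14) holds.

**Step 4: the remaining matrix entries.** Let $R=I-M'$. Then $0\preceq R\preceq I$ and $Ru=0$. Equations (8) and (10) give

$$p^TRp=1-h+b^2/q=O(\varepsilon^2),\qquad v^TRp=(\lambda-\alpha\sigma/\gamma)b=O(\sigma|b|).$$

By Steps 2 and 3,

$$Pu_+=O(\sigma+da)\,v+O(daw)\,p,\qquad Pp_+=O(\sigma daw)\,v+p\cos\vartheta.$$

Since $M_+=I-R-\delta\ell\ell^T$, it follows that

$$\begin{aligned}
1-q_+&=u_+^TRu_++\delta a_+^2=O(\sigma^2+\eta da)=O(\varepsilon)(\sigma z+da),\\
b_+&=-p_+^TRu_++\delta w_+a_+=O(\varepsilon^2daw),\\
1-h_+&=p_+^TRp_++\delta w_+^2\le1-h+C\eta daw^2.
\end{aligned}$$

The last line is (16). We have $d_+\ge d$, $a_+\ge a/2$, $w_+\ge w/2$ and $\sigma_+z_+\asymp\sigma z$. Hence, for small $\varepsilon$, the first two lines give condition 4 for the new state. □

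## 4 The lower bound for the MCQN update with the DFP method

Assume that $\kappa\ge\varepsilon^{-11}$, and put

$$K=\lfloor(\varepsilon^{11}\kappa)^m\rfloor.$$

Choose an orthonormal basis $(u_0,v_0,p_0)$ of $W$ such that $\ell=-a_0u_0+\tau_0v_0+w_0p_0$, where

$$\tau_0=\varepsilon/2,\qquad w_0=\tfrac12\exp(-m\varepsilon^4),\qquad a_0=(1-\tau_0^2-w_0^2)^{1/2}.$$

For a parameter $\alpha_0\in J$, define

$$r=\sqrt{\alpha_0-1}\,u_0-\sqrt{\kappa/2}\,v_0,\qquad \sigma_0=\bigl(\kappa(\alpha_0-1)/2\bigr)^{-1/2},$$

$$M_0=(I+rr^T)^{-1},\qquad x_0=v_0-\alpha_0\sigma_0u_0. \tag{20}$$

**Lemma 5** *The state (20) is regular, $h_0=1$, and*

$$\det M_0\le d_0\le\frac{8}{\kappa\varepsilon^2}\le\varepsilon^8. \tag{21}$$

*The eigenvalues of $H_0=M_0\oplus d_0I$ lie in $(1/\kappa,1]$.*

*Proof* Direct calculation gives $x_0=-\sigma_0M_0^{-1}u_0$, so the notation agrees with that of Sect. 3. We have $\sigma_0=O(\varepsilon^5)$, $b_0=0$, $h_0=1$, and

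$$\|x_0\|^2=1+O(\sigma_0^2),\qquad z_0=\varepsilon/2+\alpha_0\sigma_0a_0,\qquad 1-q_0=\frac{\alpha_0-1}{\alpha_0+\kappa/2}=O(\sigma_0^2).$$

Also, $1/d_0=1+(r^T\ell)^2\ge\kappa\varepsilon^2/8$. These estimates give regularity. The eigenvalues of $M_0$ are $1$, $1$ and $(\alpha_0+\kappa/2)^{-1}$, and $d_0$ lies between the smallest and the largest of them. The remaining assertions follow. □

The next lemma shows that, up to iteration $K$, regularity can be lost only through $\alpha_k$ leaving $J$.

**Lemma 6** *Let $1\le L\le K$, and suppose that states $0,\dots,L-1$ of the run from (20) are regular. Then*

$$\sum_{k<L}\sigma_kz_k=O(\varepsilon^2), \tag{22}$$

*and state $L$ satisfies conditions 2–5 of Definition 1.*

*Proof* By Lemma 4, for $k\le L$ the numbers $a_k$ and $z_k$ are positive, $z_k$ decreases, and $\eta_k$ increases. Let $j$ be the first index below $L$ with $w_j\ge1/2$. If there is none, put $j=L$.

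**First stage.** For $k<j$ we have $a_k\ge1/2$, because $w_k<1/2$ and $\tau_k=O(\varepsilon)$. Thus (12) and (14) give

$$\ln(w_{k+1}/w_k)\asymp d_k\asymp m(\eta_{k+1}-\eta_k).$$

Summation gives

$$m(\eta_j-\eta_0)\asymp\sum_{k<j}d_k\asymp\ln(w_j/w_0)\le m\varepsilon^4+\ln2\le2m\varepsilon^4. \tag{23}$$

Moreover, $d_kw_k^2=O(w_{k+1}^2-w_k^2)$ by (14), and $\sigma_kz_k=O(\varepsilon)(z_k-z_{k+1})$ by (11). Hence

$$\eta_j=O(\varepsilon^4),\qquad \sum_{k<j}d_kw_k^2=O(1),\qquad \sum_{k<j}\sigma_kz_k=O(\varepsilon^2). \tag{24}$$

**Second stage.** Suppose that $j<L$. Then $\ln(w_j/w_0)\ge m\varepsilon^4$, so (23) gives $d_j\asymp\varepsilon^8$. Summing (17) over the first stage and using (21), we obtain

$$d_j^{m-1}\det M_j\le d_0^m\exp\bigl(O(m\varepsilon^4+\varepsilon^2)\bigr)\le(2d_0)^m.$$

By Lemma 3,

$$z_j^2\asymp\frac{\det M_j}{d_j}\le\left(\frac{2d_0}{d_j}\right)^m\le\left(\frac{C}{\kappa\varepsilon^{10}}\right)^m.$$

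Since $\sigma_k\le z_k\le z_j$ for $j\le k<L$, the choice of $K$ gives

$$\sum_{j\le k<L}\sigma_kz_k\le Kz_j^2=O\bigl((C\varepsilon)^m\bigr)=O(\varepsilon^2). \tag{25}$$

We claim that $w_k\ge1/4$ for $j\le k<L$. If this holds from $j$ through $k$, then (13) gives

$$a_{i+1}\le a_i-c\,d_ia_i+C\sigma_iz_i\qquad(j\le i\le k). \tag{26}$$

Since $a_j\le\sqrt3/2$, it follows from (25) that $a_{k+1}\le0.9$. If $k+1<L$, then state $k+1$ is regular, and so $w_{k+1}^2\ge0.19-O(\varepsilon^2)>1/16$. The claim follows by induction. Summing (26) now gives

$$\sum_{j\le k<L}d_ka_k=O(1). \tag{27}$$

**Conclusion.** If $j=L$, the sums in (25) and (27) are empty. In either case, (22) follows from (24) and (25). By (12), (24) and (27),

$$\eta_L=O(\varepsilon^4+1/m)=O(\varepsilon^4).$$

By (16), (24) and (27),

$$1-h_L\le C\eta_L\sum_{k<L}d_ka_kw_k^2=O(\varepsilon^4).$$

Thus $\eta_L\le\varepsilon^3$ and $1-h_L\le\varepsilon^2$. Finally, (11) and (22) give $1-O(\varepsilon^2)\le\|x_L\|^2\le\|x_0\|^2$. Lemma 4 supplies the other requirements. □

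It remains to keep $\alpha_k$ in $J$. Under (S2), this follows from contraction. Under (S1), we select $\alpha_0$ by a shooting argument of Ważewski type.

**Theorem 1** *Fix rule (S1), or rule (S2) with a given $\omega\in(0,1)$. There are $c\in(0,1)$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\kappa\ge1/c$. There exist $x_0\ne0$ and a matrix $A$ with sparsity pattern exactly $F_n$ and $\kappa^{-1}I\preceq A\preceq I$ for which MCQN-DFP, with $F=F_n$ and $H_0=I$, satisfies*

$$f(x_k)>\tfrac12f(x_0)\qquad\text{for all }0\le k\le(c\kappa)^{n-2}.$$

*Under (S1), we also have $1<\alpha_k<3$ for these $k$.*

*Proof* Take $c=\varepsilon^{11}$ and $n_0=\lceil\varepsilon^{-4}\rceil+2$. We first find $\alpha_0$ for which states $0,\dots,K$ are regular.

**Rule (S2).** Take $\alpha_0=\bar\alpha$. At a regular state, (15) gives $\alpha_+=\Phi(\alpha)+O(\varepsilon)$. Since $\Phi$ maps $J$ into its interior, $\alpha_+\in J$ for small $\varepsilon$. Induction with Lemma 6 gives regularity through $K$.

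**Rule (S1).** Here $\beta=\alpha-1$. Put $\xi_k=\ln(\alpha_k-1)$, and let $\xi_0$ range over $[-1,1]$. If state $k$ is regular, (15) becomes

$$\xi_{k+1}=-\xi_k-2\eta_ka_ke^{\xi_k/2}+O(\varepsilon\eta_ka_k+\sigma_kz_k)=-\xi_k+O(\varepsilon). \tag{28}$$

By (11)–(13),

$$\eta_{k+1}a_{k+1}=\eta_ka_k(1+O(\varepsilon))+O(\sigma_kz_k),\qquad \sigma_{k+1}z_{k+1}=O(\sigma_kz_k).$$

If state $k+1$ is also regular, two applications of (28) therefore give

$$\xi_{k+2}=\xi_k+4\eta_ka_k\sinh(\xi_k/2)+O(\varepsilon\eta_ka_k+\sigma_kz_k).$$

In particular,

$$|\xi_k|\ge\tfrac14\quad\Longrightarrow\quad \operatorname{sign}(\xi_k)\,\xi_{k+2}\ge|\xi_k|-C\sigma_kz_k. \tag{29}$$

Suppose that every $\xi_0\in[-1,1]$ has a first index $k_*\le K$ with $|\xi_{k_*}|>1/2$. By Lemma 6 and (28), all states through $k_*$ are regular. Define

$$S(\xi_0)=\operatorname{sign}\bigl((-1)^{k_*}\xi_{k_*}\bigr).$$

We claim that

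$$i\le k_*,\ \ |\xi_i|\ge\tfrac12\quad\Longrightarrow\quad \operatorname{sign}\bigl((-1)^i\xi_i\bigr)=S(\xi_0). \tag{30}$$

Indeed, (22), (29) and induction show that $\xi_i,\xi_{i+2},\dots$, up to index $k_*$, have one sign and modulus at least $1/2-O(\varepsilon^2)>1/4$. This proves (30) when $k_*-i$ is even. When it is odd, apply (28) to the last step.

The iterates through $k_*$ depend continuously on $\xi_0$. A sufficiently close parameter therefore has its first exit at an index $i\le k_*$ for which the original run has $|\xi_i|\ge1/2$. The two values of $\xi_i$ have the same sign. By (30), $S$ is locally constant on $[-1,1]$. This is impossible, since $S(-1)=-1$ and $S(1)=1$.

Hence some $\xi_0$ gives $|\xi_k|\le1/2$ for every $k\le K$. These states are regular by Lemma 6, and $1<\alpha_k<3$.

**Return to problem (1).** For either rule, regularity gives $\|x_k\|^2\ge\frac35\|x_0\|^2$ for $k\le K$. Lemmas 1 and 5 turn this run into one with $H_0=I$ and a Hessian $A\in\mathcal S(F_n)$ whose eigenvalues lie in $(1/\kappa,1]$.

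The required inequalities on the iterates are strict and finite in number. They therefore persist under small perturbations of $A$ within $\mathcal S(F_n)$. Multiply $A$ by a number slightly below one, and then perturb it so that all its entries on $F_n$ are nonzero. The eigenvalues remain in $[1/\kappa,1]$. □

**Remark 1** On a quadratic,

$$\frac{f(x_{k+1})-f(x_k)}{\nabla f(x_k)^Ts_k}=1-\frac{t_k}{2\alpha_k},\qquad
\frac{\nabla f(x_{k+1})^Ts_k}{\nabla f(x_k)^Ts_k}=1-\frac{t_k}{\alpha_k}.$$

The unit steps in Theorem 1 thus satisfy the strong Wolfe conditions with constants $(1/2,2/3)$, and hence with the constants $(10^{-4},0.9)$ of [10]. Any line search that uses these constants and tries the unit step first produces the same iterates.

For arbitrary Wolfe constants $0<c_1<c_2<1$, rule (S2) with $\omega=1-c_2$ satisfies both conditions. Thus no choice of Wolfe constants excludes exponentially long runs.

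**Remark 2** The bound $(c\kappa)^m$ holds for every chordal pattern whose graph contains that of $F_{m+2}$ as an induced subgraph, where $m+2\ge n_0$. Extend $A$ by an identity block and $x_0$ by zeros. By (6), the run is unchanged. This covers the bordered block-diagonal pattern with $2\times2$ blocks in [10, Sect. 3], with $m=n/2-1$.

## 5 Upper bounds for the MCQN update with the DFP and BFGS methods

Now let $F$ be any chordal pattern. We use the function $\psi(X)=\operatorname{trace}X-\ln\det X$ of Byrd and Nocedal [1]. Its monotonicity under completion is due to Yamashita [10, Lemma 2]. Put

$$\Delta=\psi(A^{1/2}H_0A^{1/2})-n.$$

If an iterate equals the minimizer, the sequence is understood to stay there.

**Theorem 2** *Let $A\in\mathcal S(F)$ and $H_0$ be positive definite, and use rule (S1) or (S2).*

(a) *MCQN-DFP satisfies $f(x_k)\le f(x_0)/2$ whenever $k\ge C(1+\Delta)^2e^\Delta$.*

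(b) *MCQN-BFGS satisfies $f(x_k)\le\exp\bigl(C(1+\Delta)-ck\bigr)f(x_0)$ for all $k$.*

*Proof* Write $x=A^{1/2}x_k$, and let $H,H',H_+$ be $H_k,H^{QN},H_{k+1}$ multiplied on both sides by $A^{1/2}$. Define $\sigma,u,\alpha,q$ by (7), with $H$ in place of $M$. The Cauchy–Schwarz inequality gives $\alpha q\ge1$. Put $g(s)=s-1-\ln s\ge0$.

Since $A$ and $H_{k+1}^{-1}$ belong to $\mathcal S(F)$, (6) gives

$$\operatorname{trace}H_+=\operatorname{trace}H',\qquad \operatorname{trace}(H_+^{-1}H')=n.$$

If $\mu_i$ are the eigenvalues of $H_+^{-1}H'$, it follows that

$$D':=\psi(H')-\psi(H_+)=\sum_i g(\mu_i)\ge0.$$

For DFP, (8) gives

$$D:=\psi(H)-\psi(H')=\|Hu\|^2/q-1-\ln q\ge g(q).$$

For BFGS, $H'=PHP+uu^T$ and $\det H'=\alpha\det H$, so

$$D=q-1+\ln\alpha=g(q)+\ln(\alpha q).$$

In both cases the sum of $D+D'$ over all iterations is at most $\Delta$. Every eigenvalue $s$ of every $H$ satisfies $g(s)\le\Delta$, and therefore

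$$\lambda_*:=e^{-1-\Delta}\le s\le\lambda^*:=2+2\Delta. \tag{31}$$

(a) Under (S2),

$$\|x\|^2-\|x_+\|^2=\omega(2-\omega)\frac{(x^THx)^2}{\|Hx\|^2}\ge\omega(2-\omega)\frac{\lambda_*}{\lambda^*}\|x\|^2,$$

which gives the assertion.

Under (S1), at most $11\Delta$ iterations have $q>3/2$, because $g(3/2)>1/11$. Each of them multiplies $\|x\|$ by at most $\lambda^*$. At every other iteration, $\alpha\ge2/3$, and

$$\|x\|^2-\|x_+\|^2=(2\alpha-1)\sigma^2\ge\tfrac12\alpha\sigma^2=\tfrac12x^THx\ge\tfrac12\lambda_*\|x\|^2.$$

Thus

$$f(x_k)\le(\lambda^*)^{22\Delta}\exp\bigl(-\lambda_*(k-11\Delta)/2\bigr)f(x_0),$$

and (a) follows.

(b) Let $\mu=\min_i\mu_i$, so that $H_+\preceq H'/\mu$. Since $Px_+=x+\alpha\sigma u$ and $u^Tx_+=(t-\alpha)\sigma$, we have

$$\frac{x_+^TH_+x_+}{x^THx}\le\frac1\mu\left(\alpha q-1+\frac{(\alpha-t)^2}{\alpha}\right). \tag{32}$$

As $D+D'\to0$, the numbers $q,\alpha,\mu$ tend to one. The right side of (32) then tends to $0$ under (S1), and to $(1-\omega)^2<1$ under (S2). In general,

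$$\alpha q\le e^D,\qquad \alpha\le e^{1+D},\qquad 1/\alpha\le q\le2+2D,\qquad 1/\mu\le e^{1+D'}.$$

Since $(\alpha-t)^2/\alpha\le\alpha+1/\alpha$, the right side of (32) is $O(e^{D+D'})$. These two observations bound it by $\exp(-c+C(D+D'))$ for suitable $c,C>0$. Multiplying over the iterations and using (31), we obtain

$$f(x_k)\le(\lambda^*/\lambda_*)\,e^{C\Delta-ck}f(x_0).$$

This proves (b). □

**Corollary 1** *For either step rule, (5) holds for all sufficiently large $n$ and $\kappa$. In particular,*

$$\ln N(n,\kappa)=n\ln\kappa+O(n+\ln\kappa).$$

*Under (4), with $\kappa\ge2$, MCQN-BFGS halves the objective in $O(n\ln\kappa)$ iterations.*

*Proof* Under (4) with $\kappa\ge2$, we have $\Delta\le n\,g(1/\kappa)\le n\ln\kappa-n/2$. Hence $(1+\Delta)^2e^\Delta=O(\kappa^n\ln^2\kappa)$. Apply Theorems 1 and 2. □

The quantity $n\ln\kappa$ also governs the superlinear estimates of Rodomanov and Nesterov for dense BFGS [9].

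## 6 Concluding remarks

With unit steps, dense DFP halves the error on (1), (4) in $O(\kappa)$ iterations. For large $n$ and $\kappa$, adding the completion raises the worst case to $\kappa^n$, up to a factor $\exp(O(n+\ln\kappa))$. The convergence theory of MCQN-DFP therefore cannot be strengthened to an iteration bound polynomial in $n$ and $\kappa$, even for quadratics. The matrices $H_k$ are unchanged when $x_0$ is rescaled, so starting close to the minimizer does not improve this count. Replacing DFP by BFGS gives a polynomial bound.

These are worst-case results. The constant $c$ in Theorem 1 is very small, and the starting data are specially chosen, so the theorem makes no prediction about typical problems. The construction also needs two variables that are coupled to many others, and it does not cover exact line search ($\omega=1$). We do not know whether an exponential lower bound holds for tridiagonal Hessians, for exact line search, or for $\kappa$ close to one.
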